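# Separation Principle for Multi-Channel Opportunistic Spectrum Access with Binary Sensors and Joint Access: An Asymptotically Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a secondary user that senses $L$ of $N$ Markovian channels per slot under a collision constraint. Chen, Zhao, and Swami proved a separation principle for this problem: it is optimal to run a Neyman–Pearson detector on each sensed channel, trust its outcome, and select channels through an unconstrained partially observable Markov decision process (POMDP). For $L>1$, their theorem requires each access decision to ignore the other channels.

We remove this restriction under an explicit condition. Each channel keeps its own binary sensor with an adjustable operating point, but the access decisions may be any randomized function of all $L$ outcomes, and the channels may be correlated. For operating characteristics that are differentiable at the collision threshold, the separated design is exactly optimal whenever $C(\kappa+r)\le1$. Here $\kappa$ depends on the sensor, $C$ measures the coupling among channels and slots, and $r$ is of second order in $\kappa$. The constant $1$ is best possible in the worst case over models as $\kappa\to0$. For every model with positive transition probabilities, energy detectors meet the condition above a finite signal-to-noise ratio that does not depend on the horizon. Binary sensing is essential: with three output levels, separation fails even for independent channels of equal bandwidth. For unrestricted joint sensors, with $C<2$ and a bounded log-likelihood-ratio density, we bound the loss by a quantity quadratic in $C-1$ and show that this order is attained as $C\to1$.

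**Index Terms**—Opportunistic spectrum access, partially observable Markov decision process, separation principle.

## I. Introduction

In opportunistic spectrum access (OSA), a secondary user looks for idle licensed channels and transmits over them while keeping collisions with primary users rare. Its design consists of a spectrum sensor, a sensing strategy that selects channels, and an access strategy. Optimizing the three together is a constrained POMDP with an uncountable action space.

Chen, Zhao, and Swami [1] showed that the problem separates when one channel is sensed per slot. The sensor should be the Neyman–Pearson (NP) detector whose probability of miss detection (PM) equals the collision threshold $\zeta$, and the user should transmit exactly when it reports an idle channel. Following [1], we call this the SP design. In this paper, we ask when it remains optimal if several channels are sensed and their outcomes are used jointly.

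### A. Fundamental Design Tradeoffs

Joint access creates two options that a single channel does not offer.

*Collision Budget: Uniform vs. Selective Spending.* The outcomes of other channels indicate when a transmission is likely to succeed and when its acknowledgement (ACK) would be informative. The user may spend more of its collision budget in those cases, at the price of fewer successes in the others.

*Access Pattern: Data vs. Signaling.* By withholding a packet on one channel, the transmitter can tell its receiver something about another channel. This gives up a reward now for better channel selection later.

### B. Main Results

*Joint Access.* We give a condition under which neither option pays, for any operating points of the binary sensors and any joint access rule (Theorem 1). The condition concerns only the channels whose outcomes are pooled. When none are pooled it is vacuous, and we recover the single-channel and multi-channel separation theorems of [1].

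For positive transition probabilities, all sufficiently good sensors satisfy the condition, uniformly in the horizon. For independent channels with transition probabilities bounded away from $0$ and $1$ and a bounded bandwidth ratio, the requirement is also uniform in $N$ (Corollary 1). The constant in the condition cannot be increased (Theorem 2). This sharpness is a worst-case statement, and we do not claim that the condition is necessary for each individual model.

*Joint Sensing.* If a sensor may report three levels, exact separation fails in a three-channel example, however good the imperfect sensor is. Under weak coupling and a density assumption, the loss against arbitrary joint sensors is of second order, and this order is tight (Theorem 3).

### C. Related Work

The closest work is [1]. For per-channel sensors and joint access, it proves that the SP design maximizes the *instantaneous* throughput when channels are *independent* [1, Proposition 3]. It also points out that signaling over a narrow channel can defeat global optimality, and it proposes heuristics for correlated channels. We know of no earlier condition for global optimality in this class.

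Che, Zhang, and Gong [2] extend the single-channel principle to reactive primary users. Unnikrishnan and Veeravalli [3] track the channels with analog measurements and a control channel, sensing one channel per slot. Studies of myopic sensing, such as [4], [5], concern the channel selection problem that remains after separation. Quan et al. [6] design detectors jointly over several bands in a static setting.

Our proof uses Blackwell's comparison of experiments [7], in an approximate form in the spirit of Le Cam [8]. Blackwell dominance is a standard route to myopic policies in POMDPs [9]. It does not suffice here, because the SP observation need not dominate that of a joint design. The new step is a simulation whose error is bounded in proportion to the ACKs that the joint design gives up.

### D. Organization

Sections II and III give the model and the POMDP. Section IV treats joint access, Section V treats joint sensors, and Section VI concludes. The longer proofs are in the appendices.

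## II. Network Model

We use the model of [1]. Channel $n\in\{1,\dots,N\}$ has bandwidth $B_n>0$ and state $S_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$. The vector $\mathbf S(t)$ is a homogeneous Markov chain with known transition matrix $P$.

In slot $t=1,\dots,T$, the user senses a set $\mathcal A$ of $L$ channels. Given the states, the measurements $Y_n$ are independent across channels and slots, and the law of $Y_n$ depends only on $S_n$. The user then makes access decisions $\Phi_n\in\{0,1\}$, observes the ACKs $K_n=S_n\Phi_n$, and earns $\sum_{n\in\mathcal A}B_nK_n$. We write $B_\Sigma$ for the largest total bandwidth of $L$ channels.

Given the past actions and ACKs, each slot must satisfy
$$\Pr\{\Phi_n=1\mid S_n=0\}\le\zeta,\qquad n\in\mathcal A,\tag{1}$$
where $0<\zeta<1$. As in [1], the ACKs are the only observations carried to later slots, since they are the ones shared by the transmitter and the receiver.

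## III. Constrained POMDP Formulation

### A. Spectrum Sensor

A binary sensor maps $Y_n$, with independent randomization, to an outcome $\Theta_n\in\{0,1\}$. Let $g_n(\delta)$ be the largest value of $\Pr\{\Theta_n=1\mid S_n=1\}$ subject to $\Pr\{\Theta_n=1\mid S_n=0\}\le\delta$. This form of the receiver operating characteristic is concave and nondecreasing, with $g_n(\delta)\ge\delta$. An operating point is a pair $(\delta_n,p_n)$ with $\delta_n\le p_n\le g_n(\delta_n)$, giving the probabilities of $\Theta_n=1$ on a busy and on an idle channel.

Throughout, we assume that $g_n$ is differentiable at $\zeta$ and that $g_n(\zeta)<1$. Put
$$p_n^*=g_n(\zeta),\qquad \epsilon_n=1-p_n^*,\qquad \tau_n=g_n'(\zeta).$$
Thus $\epsilon_n$ is the false alarm probability of the SP sensor, and $\tau_n$ is its likelihood ratio threshold. Concavity gives $\epsilon_n/(1-\zeta)\le\tau_n\le p_n^*/\zeta$.

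### B. Access Strategies

Fix a set $\mathcal J\subseteq\{1,\dots,N\}$ of *pooled* channels. A design in the class $\mathbb D(\mathcal J)$ chooses an operating point for each sensed channel and an access rule as follows.

- For $n\in\mathcal A\cap\mathcal J$, the decision $\Phi_n$ is any function of all the outcomes in $\mathcal A\cap\mathcal J$ and of a random seed common to these decisions.
- For $n\in\mathcal A\setminus\mathcal J$, it depends only on $\Theta_n$ and on a separate independent seed. The left side of (1) is then determined by the design, and we impose (1) at every belief.

The class $\mathbb D(\emptyset)$ is that of [1, Theorem 3], and it contains every design when $L=1$. Pooling all channels gives unrestricted joint access.

### C. Optimality Equation

Let the belief $\lambda$ be the conditional law of $\mathbf S(t-1)$ at the start of slot $t$. The value function satisfies
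$$V^{\mathcal J}_t(\lambda)=\sup_{\mathcal A,\,d}\ \mathbb E\Big[\sum_{n\in\mathcal A}B_nK_n+V^{\mathcal J}_{t+1}(\lambda')\Big],\qquad V^{\mathcal J}_{T+1}=0,\tag{2}$$
where $d\in\mathbb D(\mathcal J)$ obeys (1) and $\lambda'$ is the posterior law of $\mathbf S(t)$ given $\mathbf K$.

Let $V_t^{\rm SP}$ be the value when $d$ is always the SP design. It is the value of an unconstrained POMDP with finitely many actions. For a deterministic channel selection policy $\sigma$ over slots $t+1,\dots,T$, let $w_\sigma(\mathbf s)$ be its expected reward under the SP design given $\mathbf S(t)=\mathbf s$. Then [10]
$$V^{\rm SP}_{t+1}(\lambda)=\max_\sigma\ \langle\lambda,w_\sigma\rangle.\tag{3}$$

## IV. Separation Principle with Joint Access

### A. Sensor and Model Parameters

*Sensor.* Define
$$\kappa_n^+=\frac{\zeta\tau_n}{1-\epsilon_n},\qquad \kappa_n^-=\frac{\epsilon_n}{(1-\zeta)\tau_n},\qquad \kappa_n=\max\{\kappa_n^+,\kappa_n^-\}\le1.$$
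These are exchange rates. A user may raise the PM slightly and compensate by sometimes withholding a packet. It then gains $\kappa_n^+$ new ACKs for each one it gives up. If it lowers the PM and sometimes transmits on a busy reading, the rate is $\kappa_n^-$. We also use
$$\xi_n=\frac{\epsilon_n}{(1-\epsilon_n)(1-\zeta)}=\frac{\kappa_n^+\kappa_n^-}{\zeta}\le\frac{\kappa_n^2}{\zeta}.\tag{4}$$

*Dependence.* Let $o_n^-$ and $o_n^+$ be the smallest and largest conditional odds of $S_n(t)=1$, given any previous state and any compatible current states of the other channels. Put $\Gamma_n=o_n^+/o_n^-$, with $\Gamma_n=\infty$ if $o_n^-=0$ or $o_n^+=\infty$.

*Cost of a Wrong Belief.* Let $\Sigma_t$ be the set of policies that attain (3) for at least one belief. Define
$$\Delta=\max_{1\le t<T}\ \max_{\sigma,\sigma'\in\Sigma_t}\ \max_{\mathbf s}\ \big[w_\sigma(\mathbf s)-w_{\sigma'}(\mathbf s)\big],$$
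with $\Delta=0$ if $T=1$. This quantity involves only the unconstrained POMDP.

Finally, with $\xi=\max_{n\in\mathcal J}\xi_n$ and $\Omega=\max_{n\in\mathcal J}o_n^+$, set
$$C_n=\Gamma_n\Big(1+\frac{\Delta}{B_n}\Big),\qquad r=\xi\,\big[1+(L-1)\zeta(\Omega+2)\big].\tag{5}$$

### B. The Separation Principle

**Theorem 1 (Separation Principle with Joint Access).** *Suppose that*
$$C_n(\kappa_n+r)\le1\qquad\text{for every }n\in\mathcal J.\tag{6}$$
*Then $V_t^{\mathcal J}(\lambda)=V_t^{\rm SP}(\lambda)$ for all $t$ and $\lambda$. Hence an optimal design in $\mathbb D(\mathcal J)$ is obtained in two steps.*

- *Step 1: On each sensed channel, use the NP detector with PM $\zeta$ and set $\Phi_n=\Theta_n$.*
- *Step 2: Select channels by solving the resulting unconstrained POMDP.*

*Proof:* We simulate the ACKs of an arbitrary design from those of the SP design and charge the simulation error to lost reward. See Appendix A. ∎

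Under (6), the optimal sensor and access rule are therefore deterministic and independent of time and belief, even though the competing designs may exploit channel correlation.

### C. Conditions Independent of the Horizon

For independently evolving channels, let $\alpha_n$ and $\beta_n$ be the probabilities that channel $n$ is idle after a busy slot and after an idle slot, respectively.

**Proposition 1.** *The following bounds hold for all sensors.*

*(a) $\Delta\le(T-1)B_\Sigma$.*

*(b) If all entries of $P$ are positive and $\gamma=\min_{\mathbf s,\mathbf s',\mathbf s''}P_{\mathbf s,\mathbf s''}/P_{\mathbf s',\mathbf s''}$, then $\Delta\le B_\Sigma(\gamma^{-2}-1)$.*

*(c) If the channels evolve independently, $0<\alpha_n,\beta_n<1$, and $\rho=\max_n|\beta_n-\alpha_n|$, then $\Delta\le2L^2B_{\max}\,\rho/(1-\rho)^5$.*

*Proof:* See Appendix B. ∎

**Corollary 1.** *If all entries of $P$ are positive, there is $\kappa_0>0$, independent of $T$, such that the SP design is optimal against unrestricted joint access with binary sensors whenever $\max_n\kappa_n\le\kappa_0$. For independent channels with $\alpha_n,\beta_n\in[\eta,1-\eta]$, where $\eta>0$, one can take $\kappa_0$ to depend only on $\eta$, $\zeta$, $L$, and $B_{\max}/B_{\min}$.*

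*Proof:* Proposition 1(b) bounds $C_n$ uniformly over horizons and sensors, and (4) shows that $r\to0$ with $\max_n\kappa_n$. In the independent case, use part (c) with $\rho\le1-2\eta$, $\Gamma_n\le\eta^{-2}$, and $\Omega\le\eta^{-1}$. ∎

### D. Sharpness of the Condition

**Theorem 2.** *Fix $\zeta$, $c>1$, and $\Gamma\ge1$. For every sensor whose parameter $\kappa$ is sufficiently small, there is a network that uses this sensor on all channels and has the following properties when all channels are pooled.*

1. *$T=2$, $N-1=L=O(\log(1/\kappa))$, all entries of $P$ are positive, and $\Gamma_1=\Gamma$.*
2. *$C_n(\kappa+r)\le c$ for all $n$.*
3. *$V_1^{\mathcal J}(\lambda)>V_1^{\rm SP}(\lambda)$ for some $\lambda$.*

*Proof:* A narrow channel predicts a wide one, and the other channels indicate when this prediction matters. See Appendix C. ∎

Thus the right side of (6) cannot be replaced by any larger constant. For $\Gamma=1$, the channel states in the first slot of the construction are independent, so the failure comes entirely from the future value of ACKs.

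### E. Numerical Example

Consider the energy detector of [1], with $M\ge2$ Gaussian measurements and $s=1+\mathrm{SNR}>1$. Let $F$ be the $\chi^2_M$ distribution function and $q=F^{-1}(\zeta)$. Then $g(\delta)=F(sF^{-1}(\delta))$, so
$$\tau=s^{M/2}e^{-(s-1)q/2},\qquad \kappa^-=\frac{F'(q)}{(1-\zeta)s}\cdot\frac{1-F(sq)}{F'(sq)}.$$
By log-concavity of $F'$, the last ratio is at most $2/(1-(M-2)/(sq))$ when $sq>M-2$. Hence $\kappa=O(1/\mathrm{SNR})$ for fixed $M$. For fixed SNR, $\kappa=O(M^{-1/2})$, because $q/M\to1$, $F'(q)=O(M^{-1/2})$, and $\tau$ decays exponentially. Corollary 1 therefore applies once either the SNR or $M$ is large enough.

For instance, $\zeta=0.05$, an SNR of 5 dB, and $M=20$ give $\epsilon\approx0.001$, $\tau\approx0.055$, and $\kappa\approx0.020$. Take independent channels of equal bandwidth with $\alpha_n,\beta_n\in[0.4,0.6]$ and $L\le3$. Proposition 1(c) gives $C_n\le27$, and $r<0.002$. The left side of (6) is at most about $0.6$, for every $N$ and $T$.

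## V. OSA with Joint Spectrum Sensors

Now let the access vector be any randomized function of all the current measurements, subject to (1). This covers every joint sensor and access rule in [1, Section V]. Denote the value by $V_t^{\rm all}$, and let $C=\max_nC_n$.

**Theorem 3.**

*(a) Suppose that $C<2$ and that, on each channel, the idle and busy laws of $Y_n$ are mutually absolutely continuous. Suppose also that the log-likelihood ratio has a density at most $\mu$ under the idle law. Then, for every $\lambda$,*
$$V_1^{\rm all}(\lambda)-V_1^{\rm SP}(\lambda)\le\frac{2\mu TB_\Sigma\,(C-1)^2}{2-C}.$$

*(b) Let $N=3$ and $L=T=2$, with independent channels, unit bandwidths, identical sensors, and the stationary initial belief. Let $\beta_n=1-\alpha_n=(1+\rho)/2$ for $n=1,2$, where $0<\rho<1$, and let $\alpha_3=\beta_3=1/2$. Then a design with one three-level sensor strictly outperforms the SP design. If $g$ is twice continuously differentiable near $\zeta$, its gain is at least a positive constant times $(C-1)^2$ for all small $\rho$.*

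*Proof:* See Appendix D. ∎

In the network of part (b), good binary sensors make joint access useless by Corollary 1, while one more output level makes it useful. The extra level identifies measurements close to the threshold, whose decisions can be changed at no first-order cost.

## VI. Conclusion

We have extended the separation principle to joint access over correlated channels with binary sensors, under a condition whose constant is asymptotically best possible. For positive transition probabilities, the condition holds at a finite sensor quality that does not depend on the horizon. Finer sensors break exact separation, but under weak coupling and a bounded density their advantage is of second order. Determining the exact threshold within the class of independent channels remains open.

## Appendix A: Proof of Theorem 1

Fix a slot $t$, a belief, and a sensed set $\mathcal A$, and write $\mathbf S=\mathbf S(t)$. Let $Q(d)$ be the expectation in (2) with $V^{\rm SP}_{t+1}$ as the future value. By backward induction, it suffices to prove $Q(d)\le Q(\mathrm{SP})$ for every feasible $d\in\mathbb D(\mathcal J)$.

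**Lemma 1.** *Let $\mathbf K$ and $\mathbf K^*$ be the ACK vectors of any design $d$ and of the SP design, coupled with the same $\mathbf S$. If $\hat{\mathbf K}\in\{0,1\}^L$ is conditionally independent of $\mathbf S$ given $\mathbf K^*$, then*
$$Q(d)-Q(\mathrm{SP})\le\sum_{n\in\mathcal A}B_n\,\mathbb E[K_n-K_n^*]+\Delta\Pr\{\mathbf K\ne\hat{\mathbf K}\}.$$

*Proof:* The case $t=T$ is immediate. Otherwise, choose $\sigma_{\mathbf k}\in\Sigma_t$ optimal for the posterior given $\mathbf K=\mathbf k$, taking any member of $\Sigma_t$ if this event has probability zero. The future term of $Q(d)$ equals $\mathbb E\,w_{\sigma_{\mathbf K}}(\mathbf S)$.

Given $\mathbf K^*$, the policy $\sigma_{\hat{\mathbf K}}$ is independent of $\mathbf S$. By (3), the future term of $Q(\mathrm{SP})$ is at least $\mathbb E\,w_{\sigma_{\hat{\mathbf K}}}(\mathbf S)$. The two integrands agree when $\mathbf K=\hat{\mathbf K}$ and otherwise differ by at most $\Delta$. ∎

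*Reductions.* On a pooled channel we may assume $p_n=g_n(\delta_n)$. Any lower operating point arises from this one by sometimes replacing the outcome with an independent Bernoulli$(\delta_n)$ bit, and the access rule can perform that replacement.

On an unpooled channel, (1) gives $\Pr\{\Phi_n=1\mid S_n=1\}\le p_n^*$. We may therefore use the SP sensor followed by independent withholding of packets, without changing the law of $(\mathbf S,\mathbf K)$.

Write the access rule as $\Phi_n=f_n(\boldsymbol\Theta,Z)$, where $Z$ collects all seeds.

*Coupling.* Let $U_n,U_n'$ be uniform on $[0,1]$, independent of each other, of $Z$, and of $\mathbf S$. Set
$$\Theta_n=1\{U_n\le S_np_n+(1-S_n)\delta_n\},\qquad K_n^*=S_n1\{U_n\le p_n^*\}.$$
Let $O_n=\{S_n=1,K_n^*=0\}$ be the event that the SP design overlooks an idle channel. Define
$$\hat\Theta_n=\begin{cases}1\{U_n'\le\delta_n\}&\text{on }O_n,\\ \Theta_n&\text{otherwise,}\end{cases}\qquad \hat K_n=K_n^*f_n(\hat{\boldsymbol\Theta},Z).$$
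Given $(\mathbf S,\mathbf K^*)$, the $\hat\Theta_n$ are independent Bernoulli variables. Their means are $\delta_n$ if $K_n^*=0$ and $\min\{1,p_n/p_n^*\}$ if $K_n^*=1$. These means do not involve $\mathbf S$, so Lemma 1 applies.

Put $c_n=\min\{\delta_n,\ \zeta(1-\delta_n)/(1-\zeta)\}$ and define
$$\begin{aligned}
E_n&=\{K_n^*=1,\ \Phi_n=0\},\\
G_n&=O_n\cap\{\Theta_n=1\ \text{ or }\ \Phi_n=1\ \text{ or }\ c_n<U_n'\le\delta_n\},\\
I_n&=O_n\cap\{\Theta_n=0,\ U_n'\le c_n\}.
\end{aligned}$$
The event $E_n$ means that $d$ gives up an ACK. We have
$$K_n-K_n^*\le1_{G_n}-1_{E_n},\tag{7}$$
and $G_n$ is empty on unpooled channels.

*Side Information.* Let $n$ be pooled, so that $\Gamma_n<\infty$ by (6). Write $\Pr_i$ and $\mathbb E_i$ for conditioning on $S_n=i$. The law of $\mathbf S$ is a mixture of rows of $P$. Hence the odds of $S_n=1$ given the other states $\mathbf S_{-n}$ lie in $[o_n^-,o_n^+]$, and so do the marginal odds $o$. With $a=o_n^-/o$, Bayes' rule gives
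$$a\,\mathbb E_0\psi\le\mathbb E_1\psi\le\Gamma_na\,\mathbb E_0\psi,\qquad a\le1\le\Gamma_na,\tag{8}$$
for every nonnegative function $\psi$ of $\mathbf S_{-n}$ and of noise independent of $\mathbf S$.

**Lemma 2.** *For pooled $n$, $\Pr(G_n)\le\Gamma_n(\kappa_n+\xi_n)\Pr(E_n)$.*

*Proof:* We drop the index $n$ from the parameters. Both events imply $S_n=1$, so we compare them under $\Pr_1$. Listing the outcome of channel $n$ first, define
$$u_i=\mathbb E_i[1-f_n(1,\boldsymbol\Theta_{-n},Z)],\qquad v_i=\mathbb E_i[f_n(0,\boldsymbol\Theta_{-n},Z)].$$
Constraint (1) reads
$$\delta(1-u_0)+(1-\delta)v_0\le\zeta.\tag{9}$$
By (8), $au_0\le u_1$, $v_1\le\Gamma av_0$, and $a(1-v_0)\le1-v_1$.

*Case $\delta<\zeta$.* Here $c=\delta$ and $p\le p^*$, so
$$\Pr\nolimits_1(G_n)=\epsilon v_1,\qquad \Pr\nolimits_1(E_n)=pu_1+(p^*-p)(1-v_1).$$
Rewrite (9) as $(1-\zeta)v_0\le\delta u_0+(\zeta-\delta)(1-v_0)$ and multiply by $\Gamma a$. Concavity gives $p\ge\tau\delta$ and $p^*-p\ge\tau(\zeta-\delta)$. Therefore
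$$(1-\zeta)v_1\le\Gamma\big[\delta u_1+(\zeta-\delta)(1-v_1)\big]\le\frac\Gamma\tau\Pr\nolimits_1(E_n).$$
It follows that $\Pr_1(G_n)\le\Gamma\kappa^-\Pr_1(E_n)$.

*Case $\delta\ge\zeta$.* Put $x=\delta-\zeta$ and $y=p-p^*$, so that $0\le y\le\min\{\tau x,\epsilon\}$. Since $\delta-c=x/(1-\zeta)$ and $1-p=\epsilon-y$,
$$\Pr\nolimits_1(E_n)=p^*u_1,\qquad \Pr\nolimits_1(G_n)\le y+\frac{(\epsilon-y)x}{1-\zeta}+(1-p)v_1.$$
Let $\chi=\zeta\tau+\epsilon/(1-\zeta)$. From $\delta y=\zeta y+xy$ we obtain
$$\delta y+\frac{\delta(\epsilon-y)x}{1-\zeta}\le\zeta\tau x+\frac{xy+(\epsilon-y)x}{1-\zeta}=\chi x.$$
On $[\zeta,1]$ the function $g$ lies above its chord, so $1-p\le\epsilon(1-\delta)/(1-\zeta)\le\chi(1-\delta)$. Also, (9) says that $x+(1-\delta)v_0\le\delta u_0$. Combining these facts with $\Gamma a\ge1$,
$$\delta\Pr\nolimits_1(G_n)\le\chi\,[x+(1-\delta)v_1]\le\chi\Gamma a\,[x+(1-\delta)v_0]\le\chi\Gamma\delta u_1.$$
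The claim follows because $\chi/p^*=\kappa_n^++\xi_n$. ∎

**Lemma 3.** *Under (6),*
$$\Pr\{\mathbf K\ne\hat{\mathbf K}\}\le\sum_{n\in\mathcal A\cap\mathcal J}\Big[\Pr(G_n)+(L-1)\zeta\xi(\Omega+2)\Pr(E_n)\Big].$$

*Proof:* Let $\tilde\Theta_m=\Theta_m+1_{I_m}$. Outside $\bigcup_mG_m$ we have $\hat{\boldsymbol\Theta}=\tilde{\boldsymbol\Theta}$ and $K_n=K_n^*f_n(\boldsymbol\Theta,Z)$ for all $n$. A mismatch there requires a channel $n$ with
$$K_n^*=1,\qquad f_n(\boldsymbol\Theta,Z)\ne f_n(\tilde{\boldsymbol\Theta},Z).\tag{10}$$
Since $K_n^*=1$ implies $\tilde\Theta_n=\Theta_n$, this channel is pooled.

Fix such an $n$. Let $I$ be the union of $I_m$ over the other pooled sensed channels, and let $\tilde E_n=\{K_n^*=1,\ f_n(\tilde{\boldsymbol\Theta},Z)=0\}$. The event (10) is contained in $(E_n\cap I)\cup(\tilde E_n\cap I)$.

For one of these channels $m$, let $\mathcal G$ be generated by $\mathbf S_{-m}$, $Z$, and all $(U_j,U_j')$ with $j\ne m$. Put $\pi=\Pr\{S_m=1\mid\mathcal G\}$, so that $\pi\le\Omega(1-\pi)$. Then
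$$\Pr(I_m\mid\mathcal G)\le\pi\epsilon_mc_m,\qquad \Pr\{\Theta_m=0\mid\mathcal G\}\ge(1-\pi)(1-\delta_m),\qquad \Pr\{\tilde\Theta_m=1\mid\mathcal G\}\ge\pi p_m.$$
By definition, $c_m\le\zeta(1-\delta_m)/(1-\zeta)$. We also have $c_m\le\zeta p_m/p_m^*$. This follows from concavity if $\delta_m\le\zeta$, and from $c_m\le\zeta$ and $p_m\ge p_m^*$ otherwise. Hence
$$\Pr(I_m\mid\mathcal G)\le\zeta\xi\Omega\,\Pr\{\Theta_m=0\mid\mathcal G\},\qquad \Pr(I_m\mid\mathcal G)\le\zeta\xi\,\Pr\{\tilde\Theta_m=1\mid\mathcal G\}.$$
Given $\mathcal G$, the event $E_n$ is determined by $\Theta_m$, and $\tilde E_n$ is determined by $\tilde\Theta_m$. On $I_m$ these two variables equal $0$ and $1$, respectively. Averaging over $\mathcal G$ and summing over $m$ gives, with $\nu=(L-1)\zeta\xi$,
$$\Pr(E_n\cap I)\le\nu\Omega\Pr(E_n),\qquad \Pr(\tilde E_n\cap I)\le\nu\Pr(\tilde E_n).$$
The events $E_n$ and $\tilde E_n$ agree outside $I$, so $\Pr(\tilde E_n)\le\Pr(E_n)+\Pr(\tilde E_n\cap I)$. Condition (6) gives $2\nu\le r\le1$. Thus $\Pr(\tilde E_n\cap I)\le2\nu\Pr(E_n)$, and a union bound completes the proof. ∎

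Combining (7) with Lemmas 1–3, and using $\Gamma_n\ge1$, we obtain
$$Q(d)-Q(\mathrm{SP})\le\sum_{n\in\mathcal A\cap\mathcal J}\big[\Gamma_n(\kappa_n+r)(B_n+\Delta)-B_n\big]\Pr(E_n).$$
Each term is nonpositive by (6). This proves Theorem 1. ∎

## Appendix B: Proof of Proposition 1

Write $V=V^{\rm SP}$. Let $\overline V$ and $\underline V$ be the maximum and minimum of $V_{t+1}$ over beliefs. Since $w_\sigma(\mathbf s)\le\overline V$ for every policy, it suffices to bound $\overline V-w_\sigma(\mathbf s)$ for $\sigma\in\Sigma_t$. Part (a) is immediate.

*Part (b).* We use a minorization argument of the kind familiar from average-reward POMDPs [11]. For any law of $\mathbf S(t+1)$, a policy earns at most $B_\Sigma+\max V_{t+2}\le B_\Sigma+\overline V$. Any two beliefs satisfy $\lambda P\ge\gamma\lambda'P$ entrywise. By linearity in the law of $\mathbf S(t+1)$,
$$\langle\lambda,w_\sigma\rangle\le\gamma\langle\lambda',w_\sigma\rangle+(1-\gamma)(B_\Sigma+\overline V).$$
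First let $\lambda$ and $\lambda'$ attain $\overline V$ and $\underline V$, with $\sigma$ optimal for $\lambda$. This gives $\overline V-\underline V\le B_\Sigma(1-\gamma)/\gamma$.

Next let $\sigma$ be optimal for an arbitrary $\lambda$, and let $\lambda'$ be the point mass at $\mathbf s$. Then
$$\gamma\,(\overline V-w_\sigma(\mathbf s))\le\overline V-\underline V+(1-\gamma)B_\Sigma\le B_\Sigma(1-\gamma^2)/\gamma.$$

*Part (c).* Put $\ell=B_{\max}/(1-\rho)$ and $H=L\rho/(1-\rho)^2$.

*Step 1: Product beliefs.* Suppose that the current channel states are independent, with idle probabilities $b_n$. We claim that the optimal value is $\ell$-Lipschitz in each $b_n$, and argue by backward induction.

Fix the sensed set and average the future value over the ACKs of the other channels. The result is a $\rho\ell$-Lipschitz function $h$ of the posterior idle probability of channel $n$. This settles the case where $n$ is not sensed.

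If $n$ is sensed, write $b=b_n$, $p=p_n^*$, $\epsilon=\epsilon_n$, and $z(b)=\epsilon b/(1-pb)$. The part of the value that depends on $b$ is
$$pb\,[B_n+h(1)]+(1-pb)\,h(z(b)).$$
Almost everywhere, its derivative is bounded in absolute value by
$$B_n+\rho\ell\Big[p(1-z(b))+\frac{\epsilon}{1-pb}\Big]=B_n+\rho\ell\le\ell.$$
Maximizing over sensed sets preserves the bound.

*Step 2: Forgetting the initial state.* Run any policy from $\mathbf S(t)=\mathbf s$, and let $\mathcal A_j$ be its sensed set in slot $t+j$. Given any initial state and the ACK history, the channels are independent. Let $d_{n,j}$ be the absolute difference between the idle probabilities predicted for channel $n$ in slot $t+j$ from $S_n(t)=0$ and from $S_n(t)=1$.

We have $d_{n,1}\le\rho$, and $d_{n,j+1}\le\rho\,d_{n,j}$ when $n\notin\mathcal A_j$. When $n\in\mathcal A_j$, let $b$ be the true prediction and $b'$ the other. An ACK makes the two posteriors equal, so the conditional mean of $d_{n,j+1}$ is at most
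$$\rho\,(1-pb)\,|z(b)-z(b')|=\frac{\rho\,\epsilon\,d_{n,j}}{1-pb'}\le\rho\,d_{n,j}.$$
Let $j_n$ be the first index at which $n$ is sensed, with $j_n=\infty$ if there is none. Then $d_{n,j_n}\le\rho^{j_n}$ when $j_n$ is finite, and at most $L$ channels share each finite value of $j_n$. Therefore
$$\mathbb E_{\mathbf s}\sum_j\sum_{n\in\mathcal A_j}d_{n,j}\le\frac{1}{1-\rho}\,\mathbb E_{\mathbf s}\sum_n\rho^{j_n}\le H.\tag{11}$$

*Step 3: Telescoping.* Let $\sigma$ be optimal for $\lambda$. Let $\mathcal H_j$ be the ACK history of slots $t+1,\dots,t+j$, and let $\lambda_j$ be the posterior computed from $\lambda$. Define $X_j$ as the reward in slot $t+j$ plus $V_{t+j+1}(\lambda_j)$.

Every ACK history has positive probability, so each continuation of $\sigma$ is optimal for its posterior. Thus $\mathbb E_\lambda[X_j\mid\mathcal H_{j-1}]=V_{t+j}(\lambda_{j-1})$, and the usual telescoping of value functions gives
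$$w_\sigma(\mathbf s)-V_{t+1}(\lambda)=\mathbb E_{\mathbf s}\sum_j\Big(\mathbb E_{\mathbf s}[X_j\mid\mathcal H_{j-1}]-\mathbb E_\lambda[X_j\mid\mathcal H_{j-1}]\Big).\tag{12}$$

By convexity, $\overline V$ is attained at a point mass. For this $\lambda$, both conditional ACK laws in (12) are products. By Step 1, changing one ACK changes $X_j$ by at most $B_{\max}+\rho\ell=\ell$. Equations (11) and (12) give $w_\sigma(\mathbf s)\ge\overline V-\ell H$ for all $\mathbf s$. Hence $\overline V-\underline V\le\ell H$, in every slot.

For general $\lambda$, the range of $X_j$ therefore has length at most $LB_{\max}+\ell H$. The conditional ACK law under $\lambda$ is a mixture of products, each within total variation distance $\sum_{n\in\mathcal A_j}d_{n,j}$ of the true law. Applying (11) and (12) again,
$$\overline V-w_\sigma(\mathbf s)\le\ell H+H(LB_{\max}+\ell H).$$
Since $1+H\le L/(1-\rho)^2$, the right side is at most $2L^2B_{\max}\rho/(1-\rho)^5$. ∎

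## Appendix C: Proof of Theorem 2

Choose $0<\eta<1/2$ with $(1+\eta)/(1-2\eta)<c$. Until the last step, asymptotic notation refers to $\kappa\to0$ with $\zeta,\Gamma,\eta$ fixed, uniformly over sensors. By (4), $\epsilon=O(\kappa^2)$. Call the sensor *type $-$* if $\kappa=\kappa^-$, and *type $+$* otherwise.

*Construction.* Set
$$L=1+\lceil2\log_2(1/\kappa)\rceil,\qquad N=L+1,\qquad D=\frac{1+\eta}{\Gamma\kappa},\qquad W=\kappa^{-2}.$$
Channel 1 has bandwidth $1$, and all others have bandwidth $W$. The states of channels $1,\dots,L$ are drawn afresh in each slot.

- Channels $2,\dots,L$, called the *context*, are independent fair bits. Let $R$ be the event that all of them are busy, so that $\Pr(R)\le\kappa^2$.
- Given the context, channel 1 is idle with odds $o=(1-\eta)/\eta$ outside $R$. On $R$, the odds are $\Gamma o$ for type $-$ and $o/\Gamma$ for type $+$. Its marginal idle probability is $b=1-\eta+o(1)$.
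- Given the previous state, channel $N$ is independent of the others. It is idle with probability $D/W$ if the previous slot had $S_1=1$ together with $R$ (type $-$) or $R^c$ (type $+$). Otherwise it is idle with probability $(1-2\eta)/W$.

The initial belief is a point mass at a state with $S_1=0$. Property 1 holds.

*Parameters.* For small $\kappa$, every optimal set in the last slot contains the whole context, since $W/2>D>1$. The remaining choice is between channels 1 and $N$, so $\Delta\le D$. This gives
$$C_1\le\frac{1+\eta+o(1)}{\kappa},\qquad C_N=\frac{(1+o(1))D}{1-2\eta}.$$
Context channels have $\Gamma_n\le\Gamma^2$ and thus $C_n=O(1)$. Also $\Omega=O(1)$, so $r=O(L\kappa^2)=o(\kappa)$. Property 2 follows.

*The optimal SP policy.* Omitting a context channel in slot 1 is suboptimal, because $W/2>D+2$. Channel 1 has a larger immediate reward than channel $N$, and the ACK of channel $N$ is independent of the other ACKs and of the future. It is therefore optimal to sense $\{1,\dots,L\}$ first.

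In slot 2, channel $N$ should replace channel 1 when $W$ times its predicted idle probability exceeds $b$. If $K_1=0$, the posterior probability of $S_1=1$ is $O(\epsilon)$. Since $D\epsilon\to0$, no replacement occurs.

A context ACK rules out $R$. Let $Q$ be the event that all context sensors report busy. Given $S_1$, and given either $Q$ or the absence of context ACKs, the odds of $R^c$ are at most
$$\Gamma\Big[\Big(1+\frac{\epsilon}{1-\zeta}\Big)^{L-1}-1\Big]=O(L\epsilon)=o(1/D).\tag{13}$$
Consequently, the replacement occurs exactly on $\{K_1=1\}\cap A$. Here $A$ is the event that no context channel is acknowledged (type $-$), or that at least one is (type $+$).

*The worth of an ACK.* Keep this selection rule, and change only the sensor and access rule of channel 1 in slot 1. The total expected reward is a constant plus $\mathbb E[K_1X]$, where
$$X=1+p^*\,1_A\,\big(W\Pr\{S_N(2)=1\mid\mathbf S(1)\}-b\big).$$
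With subscripts denoting conditioning on $S_1(1)$, put
$$\bar h=\mathbb E_1X,\qquad h=\mathbb E_1[X1_Q]/\Pr\nolimits_0(Q).$$
By (13), $\Pr_1(Q)/\Pr_0(Q)=(1+o(1))\Pr_1(R)/\Pr_0(R)$. This ratio tends to $\Gamma$ for type $-$ and to $1/\Gamma$ for type $+$. The absence of context ACKs has $\Pr_1$-probability $O(\kappa^2)$, and it is implied by $Q$. We obtain the following estimates.

- Type $-$: $\bar h=1+o(1)$ and $h=(1+o(1))\Gamma D$, so $\kappa^-h/\bar h\to1+\eta$.
- Type $+$: $\bar h=(1+o(1))D$ and $h=(1+o(1))/\Gamma$, so $\kappa^+\bar h/h\to1+\eta$.

*The improving design.* Fix a sensor for which the relevant ratio exceeds $1$, and now let $x\downarrow0$.

For type $-$, use the NP detector with PM $\delta=\zeta-x$. Transmit when $\Theta_1=1$, and also with probability $x/((1-\delta)\Pr_0(Q))$ when $\Theta_1=0$ and $Q$ occurs. The collision probability is exactly $\zeta$, and the reward changes by
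$$b\Big[-\tau x\bar h+\frac{\epsilon xh}{1-\zeta}\Big]+o(x)=b\tau x\,(\kappa^-h-\bar h)+o(x)>0.$$

For type $+$, use PM $\delta=\zeta+x$. Transmit when $\Theta_1=1$, except that on $Q$ the packet is withheld with probability $x/(\delta\Pr_0(Q))$. The collision probability is again $\zeta$, and the reward changes by
$$b\Big[\tau x\bar h-\frac{p^*xh}{\zeta}\Big]+o(x)=\frac{bp^*x}{\zeta}\,(\kappa^+\bar h-h)+o(x)>0.$$
This proves Property 3. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* Let $\Lambda_n$ be the likelihood ratio of the idle law to the busy law of $Y_n$. The SP sensor is $\Theta_n^*=1\{\Lambda_n>\tau_n\}$. Run it and an arbitrary feasible design on the same measurements, and apply Lemma 1 with $\hat{\mathbf K}=\mathbf K^*$. By a union bound, channel $n$ contributes at most $\Pr\{S_n=1\}$ times
$$(B_n+\Delta)\,\mathbb E_1[\Phi_n(1-\Theta_n^*)]-(B_n-\Delta)\,\mathbb E_1[(1-\Phi_n)\Theta_n^*].\tag{14}$$
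Applying (8) for each fixed value of $Y_n$ gives
$$\mathbb E_1[\Phi_n(1-\Theta_n^*)]\le\Gamma_na\,\mathbb E_0[\Lambda_n\Phi_n(1-\Theta_n^*)],$$
$$\mathbb E_1[(1-\Phi_n)\Theta_n^*]\ge a\tau_n\,\mathbb E_0[(1-\Phi_n)\Theta_n^*]\ge a\tau_n\,\mathbb E_0[\Phi_n(1-\Theta_n^*)].$$
The last step uses $\mathbb E_0\Phi_n\le\zeta=\mathbb E_0\Theta_n^*$.

Now $\Gamma_n(B_n+\Delta)\le CB_n$, $B_n-\Delta\ge(2-C)B_n>0$, and $a\le1$. Changing measure back to the idle law, we bound (14) by
$$B_n\,\mathbb E_1\Big[\big(C-(2-C)\tau_n/\Lambda_n\big)_+\,1\{\Lambda_n\le\tau_n\}\Big].$$
The variable $z=\ln(\tau_n/\Lambda_n)$ has density at most $\mu$, and $e^z\ge1+z$. This expression is therefore at most
$$B_n\mu\int_0^\infty\big(2(C-1)-(2-C)z\big)_+\,dz=\frac{2\mu B_n(C-1)^2}{2-C}.$$
Summing over sensed channels and using backward induction over the $T$ slots proves the bound.

*Part (b).* All sensed sets have the same immediate reward in slot 1, and the ACK of channel 3 has no predictive value. Under the SP design it is thus optimal to sense $\{1,2\}$.

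For channels 1 and 2, the predicted idle probability in slot 2 exceeds $1/2$ after an ACK and is below $1/2$ otherwise. An optimal rule therefore omits channel 2 if $K_2=0$. If $K_2=1$, it omits channel 3 when $K_1=1$ and channel 1 when $K_1=0$. With this rule fixed, the total reward depends on the first-slot design of channel 1 only through $\mathbb E[K_1X]$, where $X=1+p^*\rho K_2/2$.

Let $m=\Pr\{\Theta_2=1\}=(p^*+\zeta)/2<1$. Access channel 1 according to the NP detector with PM $\zeta+x(\Theta_2-m)$, for small $x>0$. The two possible tests can be taken nested, so a three-level sensor implements both. Since $\Theta_2$ is independent of channel 1, the collision probability remains $\zeta$. The gain is
$$\tfrac12\,\mathbb E\big[X\big(g(\zeta+x(\Theta_2-m))-g(\zeta)\big)\big]=\frac{\tau(p^*)^2(1-m)}{8}\,\rho x+o(x),$$
which is positive for small $x$.

If $g$ is twice continuously differentiable near $\zeta$, the remainder is $O(x^2)$ uniformly in $\rho$. Taking $x$ to be a small constant times $\rho$ gives a gain of at least a positive constant times $\rho^2$. Finally, $\Gamma_1=\Gamma_2=((1+\rho)/(1-\rho))^2$, $\Gamma_3=1$, and $\Delta\le\rho$. Hence $C-1=\Theta(\rho)$ as $\rho\to0$. ∎
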